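# Streaming Submodular Maximization with Late Constraints: The Price of Personalizing a Summary Afterwards

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming summarization algorithms can enforce privacy and personalization constraints, provided that these are known before the stream begins. We determine what is possible when they are known only afterwards. Each item carries one of $m$ labels, such as the person it shows. A single summary of size polynomial in $m$ and $k$ must contain a good solution for every later request for at most $k$ items with quotas on the labels.

We give a deterministic single pass algorithm with approximation ratio $\tilde O(\min\{\sqrt k,m^{1/3}\})$ for any non-negative submodular objective. Up to logarithmic factors, no algorithm with polynomially many value queries does better, even offline. With unlimited computation, the optimal ratio for monotone objectives is $\tilde\Theta(\min\{\sqrt k,m^{1/4}\})$, and a constant ratio requires $2^{\Omega(m)}$ items.

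The lower bounds hold for requests that only exclude labels. Erasing people from a summary is therefore exponentially harder than erasing items. A polynomial loss persists for the log-determinant objective used in video summarization.

## 1 Introduction

Summarizing a stream means deciding what to keep before knowing everything about its use. Submodular maximization is the standard model for this decision, and small-memory algorithms with constant approximation ratios are known under many constraints.

Mirzasoleiman, Jegelka and Krause (2018) proposed such constraints as a way of personalizing video summaries. A viewer can focus on some people, limit the appearances of others, or exclude someone for privacy. Their algorithm receives the constraint first and the video second. In practice the order is often reversed. A camera records today, and viewers and erasure requests arrive tomorrow, when most frames are gone. One copy of the algorithm per possible request would take exponential memory.

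Two facts suggest that a small summary could serve all requests. For additive objectives, the best $k$ frames of each person suffice. For submodular objectives, summaries of size nearly linear in $k+d$ survive the erasure of $d$ frames with a constant loss. However, one person may appear in arbitrarily many frames.

We show that late constraints have a polynomial price, and we determine it. For summaries of size $\mathrm{poly}(m,k)$, the optimal ratios are as follows, up to factors polylogarithmic in $mk$.

| Construction of the summary | Optimal ratio | Theorems |
|---|---|---|
| One pass, polynomial time | $\min\{\sqrt k,\ m^{1/3}\}$ | 1, 3 |
| Offline, polynomially many queries | $\min\{\sqrt k,\ m^{1/3}\}$ | 1, 3 |
| Unlimited computation, monotone objective | $\min\{\sqrt k,\ m^{1/4}\}$ | 4, 5 |

Additional passes do not improve the exponent for efficient algorithms. Additional computation does improve it, but cannot make the ratio constant.

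## 2 Related Work

Single pass threshold algorithms for submodular maximization go back to Badanidiyuru et al. (2014). Chekuri, Gupta and Quanrud (2015) treated $p$-matchoids. Mirzasoleiman, Jegelka and Krause (2018) addressed non-monotone objectives with a chain of disjoint solutions, following Gupta et al. (2010). Haba et al. (2020) pointed out that this reduction needs a stronger hypothesis than an approximation guarantee, and gave an alternative. We borrow thresholds and disjoint solutions from these works, but use none of their guarantees.

Deletion-robust summaries were studied by Mirzasoleiman, Karbasi and Krause (2017) and Mitrović et al. (2017). For $d$ obliviously deleted items, constant ratios with size $\tilde O(k+d)$ are known even under matroid constraints (Dütting et al. 2022; Zhang, Tatti and Gionis 2022). These bounds become vacuous when whole labels are deleted.

The closest earlier guarantee for that case comes from summarizing each label separately. For monotone objectives and a cardinality constraint, the analysis of distributed greedy gives ratio $O(\min\{m,\sqrt k\})$ (Barbosa et al. 2015; Mirzasoleiman et al. 2016). Indyk et al. (2014) proved an $\tilde\Omega(\sqrt k)$ bound for such composable core-sets. It does not apply here, because our summaries see all labels together. For determinants, Mahabadi and Vuong (2022) obtain a factor $k^{2k}$ under partition constraints. This is an additive guarantee on the log-determinant, and is consistent with our multiplicative lower bound.

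Our query lower bound uses the hidden-set method of Goemans et al. (2009) and Svitkina and Fleischer (2011). The outer layer of our unconditional lower bound adapts the expander construction of Balcan and Harvey (2011). Our resampling lemma is a relative of the correlation gap (Agrawal et al. 2010). Fujii (2025) studies a closely related gap in Bayesian games and shows that it is of order $\sqrt n$ for $n$ players. That corresponds to our $\sqrt k$ regime. To our knowledge, the exponents $1/3$ and $1/4$ for this problem are new.

## 3 Problem Statement

The ground set $V$ is partitioned into labels $V_1,\dots,V_m$, and each item reveals its label on arrival. We write $S_i=S\cap V_i$ and $S_Q=\bigcup_{i\in Q}S_i$.

The objective $f:2^V\to\mathbb R_+$ is submodular and is accessed by value queries. A streaming algorithm may query only sets of items that it holds. We write $f(X\mid S)=f(S\cup X)-f(S)$. We assume $f(\emptyset)=0$, since resetting this value preserves submodularity and the empty set is always feasible.

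A *request* is a vector $b\in\mathbb Z_+^m$ with $\sum_i b_i\le k$. A set $S$ is *$b$-feasible* if $|S_i|\le b_i$ for all $i$. Let $\mathrm{OPT}_b(C)$ be the best value of a $b$-feasible subset of $C$. A set $C\subseteq V$ is a **$\rho$-universal summary** if
$$\mathrm{OPT}_b(C)\ge \mathrm{OPT}_b(V)/\rho\qquad\text{for every request } b .$$

Such a summary serves every down-closed constraint of rank at most $k$ that depends only on label counts: take $b$ to be the count vector of an optimal solution. The simplest example is an *exclusion request*, which asks for at most $q\le k$ items from a given set of labels. All our lower bounds use exclusion requests whose budget $q$ is known in advance. As in the deletion-robust literature, answers must consist of retained items.

## 4 Personalized Summarization with DPPs

A determinantal point process (DPP) with kernel $L$ scores a set of frames by $f(S)=\log\det L_S$. This function is submodular and in general not monotone. Our algorithm applies whenever it is non-negative.

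Label each frame by the set of tracked people in it. Limits on the appearances of individual people then depend only on label counts, even when frames show several people. With $u$ people and at most $p$ per frame, there are at most $(u+1)^p$ labels. Knapsack constraints on discretized quality scores can be included by making the scores part of the label. A universal summary thus allows the constraints of Mirzasoleiman, Jegelka and Krause (2018) to be chosen after the recording.

## 5 Streaming algorithm for late constraints

### Universal Sieve

The algorithm has two parts. The *private* part summarizes each label separately. It loses a factor $O(\sqrt q)$ on any part of the optimum that uses $q$ labels.

The *shared* part reduces the number of labels that matter. It builds $K$ reference sets from all labels, and caps the value that each label may contribute. If many requested labels reach their caps, their contributions form a good solution. Labels below their caps have small marginal values against the reference sets, whose own values are bounded by the caps.

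Quotas are unknown, so we use *slots* $(i,\ell)$, where $i$ is a label and $\ell\in\{1,2,4,\dots\}$ is at most $k$. There are $M=m(1+\lfloor\log_2k\rfloor)$ slots. Set $K=\max\{4,\lceil M^{2/3}\rceil\}$.

**Algorithm 1: Universal Sieve**

The algorithm keeps the best singleton seen in each label $i$, with value $\mu_i$ (initially $0$). It also keeps the following structures, where $\tau$ and $c$ range over integer powers of two. A structure is created empty when its condition becomes true, and is deleted when the condition becomes false.

- *Private $(i,\tau)$*, while $\mu_i/k^2\le\tau\le\mu_i$: two sets $A^1,A^2$, each of capacity $5k^2$.
- *Shared $c$*, while $c/k\le\mu_i\le Kc$ for some $i$: sets $R^1,\dots,R^K$ and credits $w(i,\ell,j)$, initially zero. Slot $(i,\ell)$ is *open* while $\sum_jw(i,\ell,j)<Kc/2$.

When an item $e$ with label $i$ arrives:

1. Update $\mu_i$, the best singleton, and the list of structures.
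2. In each private structure $(i,\tau)$, add $e$ to the first set $A^h$ that is not full and has $f(e\mid A^h)\ge\tau$, if there is one.
3. In each shared structure $c$ with $f(\{e\})\le Kc$, look for a pair $(\ell,j)$ such that $(i,\ell)$ is open, $w(i,\ell,j)<c$, and $f(e\mid R^j)\ge c/\ell$. For one such pair, if any exists, add $f(e\mid R^j)$ to $w(i,\ell,j)$ and then add $e$ to $R^j$.

The summary is the set of all items currently stored.

**Theorem 1.** *For every non-negative submodular $f$, Algorithm 1 maintains a $\rho$-universal summary of the stream so far, with*
$$\rho=O\big(\min\{\sqrt k,\ (m\log 2k)^{1/3}\}\big).$$
*It is deterministic. Its memory and its number of queries per item are polynomial in $m$ and $k$, and independent of the stream length.*

All proofs are in the Supplementary Materials. Quota and exclusion requests are matroid constraints. They can be answered in polynomial time, with a further constant loss, by running the algorithm of Lee et al. (2009) on the summary.

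For erasure, the total number of people does not matter.

**Corollary 2.** *Suppose that each item has one owner, out of arbitrarily many. A randomized single pass algorithm storing $\mathrm{poly}(k,d)$ items tolerates the erasure of all items of any $d$ owners chosen independently of its randomness. Its expected approximation ratio for selecting at most $k$ remaining items is $O(\min\{\sqrt k,(d\log2k)^{1/3}\})$.*

### Optimality among efficient algorithms

**Theorem 3.** *Let $T\ge s\ge k\ge2$. Consider any randomized offline algorithm that makes at most $T$ value queries and retains at most $s$ items. There are a monotone instance with at most $m$ labels and $ms$ items, and an exclusion request, on which the optimum exceeds the expected optimum within the retained items by a factor*
$$\Omega\big(\min\{(k/\log T)^{1/2},\ (m/\log T)^{1/3}\}\big).$$

### Beyond polynomial time

The instance in Theorem 3 has one bad request, which exhaustive search would find. To defeat unlimited computation, very many requests must be bad for the same function.

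Submodularity limits how bad requests can coexist. We show that two of them rarely share a label, and that they share few labels when they do. Counting then gives a smaller exponent.

**Theorem 4.** *Every monotone submodular $f$ has a $\rho$-universal summary of size $\mathrm{poly}(m,k)$ with*
$$\rho=O\big(\min\{\sqrt k,\ (m\log2k)^{1/4}\log 2m\}\big).$$

**Theorem 5.** *Let $s\ge k\ge2$, and let $\rho^*$ be either of*
$$\min\Big\{\Big(\frac{k}{\log^3s}\Big)^{1/2},\Big(\frac m{\log^5s}\Big)^{1/4}\Big\},\qquad \min\Big\{\Big(\frac k{\log s}\Big)^{1/2},\Big(\frac m{\log s}\Big)^{1/5}\Big\}.$$
*There are a monotone instance with at most $m$ labels, and a family of exclusion requests with a common budget and a common optimum, such that every set of at most $s$ items attains on average only an $O(1/\rho^*)$ fraction of that optimum.*

The first bound matches Theorem 4. The second gives the following consequence directly.

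**Corollary 6.** *For every constant $\rho$ and $k\ge m$, some monotone instances require $2^{\Omega(m)}$ items in a $\rho$-universal summary.*

For exclusion requests with a fixed budget, $k2^m$ items trivially suffice.

The functions in Theorem 5 are built for the purpose. A polynomial loss also occurs for DPPs.

**Theorem 7.** *There is a constant $c>0$ with the following property. For all $m$ and $a\ge2$, there are $k\le m^2$ and an instance $f(S)=\ln\det L_S$, with $L\succeq I$ and at most $m$ labels, on which every summary of at most $m^a$ items loses a factor of at least $c\,m^{c/\log a}$ on some exclusion request.*

## 6 Conclusion

Choosing personalization constraints after the stream costs a factor $\tilde\Theta(\min\{\sqrt k,m^{1/3}\})$ for efficient algorithms, and one deterministic pass attains it. For monotone objectives, unlimited computation changes the exponent $1/3$ to $1/4$. In particular, constant-factor guarantees for deleting items cannot extend to deleting people with polynomial memory.

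The logarithmic factors and the exact exponent for DPPs remain open. We also do not know whether the exponent $1/4$ can be reached in one pass with unlimited time.

---

# Supplementary Materials

We use four standard facts. In the first two, $f$ is non-negative and submodular.

**(F1)** The function $f$ is subadditive. If $A\cap B=\emptyset$, then $f(X)\le f(X\cup A)+f(X\cup B)$.

**(F2)** Suppose that a random set $X$ contains each element of $O$ with probability at least $\alpha$, and each other element with probability at most $\alpha'\le\alpha$. Then $\mathbb Ef(X)\ge(\alpha-\alpha')f(O)$. Indeed, $\mathbb Ef(X)$ is at least the Lovász extension at the marginals of $X$ (Lovász 1983), and every level set between $\alpha'$ and $\alpha$ equals $O$.

**(F3)** If $g,h$ are submodular and $g-h$ is non-decreasing, then $\min\{g,h\}$ is submodular (Lovász 1983). In particular, truncating a monotone submodular function at a constant preserves submodularity.

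**(F4)** A sum of independent $[0,1]$-valued variables with mean at most $\lambda$ reaches $6\lambda$ with probability at most $2^{-6\lambda}$.

## A Analysis of Universal Sieve

### Proof of Theorem 1

There are $O(m\log 2k)$ private structures, each holding at most $10k^2$ items. There are $O(m\log(kK))$ shared structures. At most $\ell$ items are charged to a credit $w(i,\ell,j)$, so each shared structure holds at most $2mkK$ items. The resource bounds follow.

Let $C$ be the summary. Fix a request $b$ with optimum $O$, and put
$$P=\{i:b_i>0\},\qquad \beta=\mathrm{OPT}_b(C),\qquad O'=O\setminus C .$$
For $i\in P$ we have $\mu_i\le\beta$. If $\beta=0$, then $f(O)=0$, so assume $\beta>0$. By (F1), $f(O)\le\beta+f(O')$.

**The private part.** We claim that every $Q\subseteq P$ with $|Q|=q\ge1$ satisfies
$$f(O'_Q)\le22\sqrt q\,\beta. \tag{1}$$

For the analysis, run the greedy algorithm on $C$ under the quotas $b$, stopping when no feasible addition has positive gain. Call the result $W^1$. Run it again on $C\setminus W^1$ to obtain $W^2$. Let $\pi_i^h$ be the total gain from label $i$ in run $h$, and let $\pi_i=\pi_i^1+\pi_i^2$. Then $\sum_i\pi_i\le2\beta$.

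For $i\in P$ and $e\in C_i\setminus(W^1\cup W^2)$, we have $f(e\mid W^h)\le\pi_i^h/b_i$. If run $h$ filled label $i$, this holds because $e$ was available at each of the $b_i$ steps that chose this label. Otherwise the marginal is non-positive.

Take any $A\subseteq C_i$, and let $A^\circ=A\setminus(W^1\cup W^2)$. Both sets $A\cap W^h$ are feasible, so (F1) gives
$$f(A)\le2\beta+\sum_{h=1}^2f(A^\circ\cup W^h)\le4\beta+|A|\pi_i/b_i. \tag{2}$$

For $i\in Q$, let $\tau_i$ be the least power of two that is at least $(\beta/\sqrt q+\pi_i)/b_i$. Then $\tau_i\ge\mu_i/k^2$. If $\tau_i>\mu_i$, put $A_i^1=A_i^2=\emptyset$. Otherwise let $A_i^1,A_i^2$ be the sets of structure $(i,\tau_i)$. That structure has existed since the first item of label $i$ with singleton value at least $\tau_i$ arrived.

Since $f(A_i^h)\ge|A_i^h|\tau_i$, inequality (2) yields $|A_i^h|\le4\sqrt q\,b_i<5k^2$. Neither set was ever full. Hence $f(e\mid A_i^h)<\tau_i$ for every $e\in O'_i$ and both values of $h$.

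The sets $A^h=\bigcup_{i\in Q}A_i^h$ are disjoint for $h=1,2$. Each is a union of at most $\lceil4\sqrt q\rceil\le5\sqrt q$ feasible subsets of $C$. Therefore
$$f(O'_Q)\le\sum_{h=1}^2f(O'_Q\cup A^h)\le2\Big(5\sqrt q\,\beta+\sum_{i\in Q}b_i\tau_i\Big)\le2(5\sqrt q+2\sqrt q+4)\beta .$$
This proves (1). Taking $Q=P$ gives the ratio $1+22\sqrt k$.

**The shared part.** Let $c$ be the power of two with $\beta/K\le c<2\beta/K$. Consider shared structure $c$ at the end of the stream, treating it as empty if it does not exist. For $i\in P$, let $\ell_i$ be the power of two with $\ell_i\le b_i<2\ell_i$. Let $Q$ consist of those $i\in P$ for which $(i,\ell_i)$ is no longer open.

For each $j$, the items of $R^j$ charged to these slots form a feasible set. By submodularity, its value is at least $\sum_{i\in Q}w(i,\ell_i,j)$. Averaging over $j$ gives $\beta\ge|Q|c/2$, so $|Q|\le2K$.

Now let $i\in P\setminus Q$. Call $j$ *free for $i$* if $w(i,\ell_i,j)<c$ at the end. More than half of the indices are free for $i$. For each such $j$ and each $e\in O'_i$, we claim that $f(e\mid R^j)<c/\ell_i$.

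This is clear if $f(\{e\})<c/k$. Otherwise $c/k\le\mu_i\le\beta\le Kc$ holds from the arrival of $e$ onwards, so the structure exists throughout that period. Since $e$ was not stored, it failed the marginal test for $(\ell_i,j)$. Submodularity proves the claim.

Let $X^j$ be the union of $R^j$ and the sets $O'_i$ for which $i\in P\setminus Q$ and $j$ is free for $i$. Each slot has total credit at most $Kc/2+Kc$, and the sum of all credits is $\sum_jf(R^j)$. Thus
$$\frac1K\sum_jf(X^j)\le\frac32Mc+2mc\le\frac{7M\beta}K .$$
Each item of $O'_{P\setminus Q}$ lies in at least half of the sets $X^j$. Every other item lies in at most one. Since $K\ge4$, (F2) gives $f(O'_{P\setminus Q})\le28M\beta/K$. Together with (1),
$$f(O)\le\big(1+22\sqrt{2K}+28M/K\big)\beta=O(M^{1/3})\,\beta. \qquad\blacksquare$$

### Proof of Corollary 2

Hash the owners to $2d$ labels with a pairwise independent hash function, and run Algorithm 1. On an erasure request, exclude the labels of the erased owners. Fix an optimal solution among the items of the other owners. Each of its items avoids the excluded labels with probability at least $1/2$. By (F2), the surviving part has at least half the optimal value in expectation. Apply Theorem 1 to its count vector. $\blacksquare$

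## B Analysis of efficient constructions

### Proof of Theorem 3

Put $t=\lceil\log_2T\rceil$. Let $\rho$ be the largest integer with $t\rho^2\le k$ and $t\rho^3\le m$. If $\rho=0$, the claim is trivial.

Set $q=t\rho^2$. Use $q$ blocks of $\rho$ labels, with $s$ items per label. Choose one uniformly random label from each block, forming a set $P$. For each $i\in P$, choose a uniformly random item $o_i\in V_i$, forming a set $O$. Define
$$g(S)=\sum_i\min\{|S_i|,\rho\},$$
$$h(S)=6t\rho+\sum_{i\notin P}\min\{|S_i|,\rho\}+\sum_{i\in P}\min\{1,\ |S_i|/\rho+\mathbf 1[o_i\in S]\}.$$
Both functions are monotone and submodular, and every marginal of $g$ is at least the corresponding marginal of $h$. By (F3), $f=\min\{q,g,h\}$ is monotone and submodular.

The request asks for $q$ items with labels in $P$. We have $f(O)=q$, while every feasible $S$ satisfies
$$f(S)\le h(S)\le7t\rho+|S\cap O|. \tag{3}$$

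Compare $f$ with $f_0=\min\{q,g\}$. Fix a query $S$. Since $g$ grows in steps of at most one, we can fix $S'\subseteq S$ with $g(S')=f_0(S)$. If $f(S)\ne f_0(S)$, then $h(S')\le h(S)<g(S')$, which forces
$$\sum_{i\in P}\min\{|S'_i|,\rho\}/\rho>6t .$$
The left side is a sum of independent $[0,1]$-valued variables, one per block, with mean at most $q/\rho^2=t$. By (F4), this event has probability at most $T^{-6}$.

Fix the algorithm's coins, and let $C^0$ be its output on $f_0$. Its output on $f$ is also $C^0$, except with probability at most $T^{-5}$. The set $C^0$ is independent of $O$, so $\mathbb E|C^0\cap O|\le1$. By (3), the expected optimum within the output is at most
$$7t\rho+1+qT^{-5}\le9t\rho=9q/\rho .$$
Average over the coins, and fix a choice of $(P,O)$ for which this bound holds. $\blacksquare$

## C Analysis of unrestricted summaries

Theorem 4 rests on the following lemma, which allows arbitrary correlations between the requested classes.

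**Lemma 8 (resampling).** *Let $F$ be monotone and submodular, with $F(\emptyset)=0$, on a ground set partitioned into $M$ classes. Let $(P,O)$ be random, where $P$ is a set of $q\ge1$ classes and $O$ has one element $o_i$ in each class $i\in P$. Assume that $F(O_Q)\ge|Q|$ for all $Q\subseteq P$.*

*Let $\nu_i$ be the law of $o_i$ given $i\in P$. Let $R$ consist of independent samples $r_i\sim\nu_i$, drawn independently of $(P,O)$. Then*
$$\mathbb EF(R_P)\ge\frac q{46M^{1/4}} .$$

*Proof.* Put $p_i=\Pr[i\in P]$, and ignore classes with $p_i=0$. Write $W=R_P$ and $\beta=\mathbb EF(W)>0$. We may assume $q\ge32\beta$. Set $t=\lfloor q/(32\beta)\rfloor$, so $t\ge q/(64\beta)$.

Let $(P_a,W_a)$, for $a=1,\dots,t$, be independent copies of $(P,W)$. Put $Z_a=W_1\cup\dots\cup W_a$ and $Z_0=\emptyset$. Independently of everything else, let $X_i$ be the set formed by $t$ samples from $\nu_i$, and let $x_i$ be one more sample.

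For $i\in P$, define the price $\pi_i(P)=\mathbb E[F(x_i\mid W)\mid P]$. By submodularity,
$$\pi_i(P)\le\mathbb E[F(r_i\mid W\setminus\{r_i\})\mid P].$$
The marginals on the right sum to at most $F(W)$. Hence
$$\mathbb E\sum_{i\in P}\pi_i(P)\le\beta. \tag{4}$$

**Step 1: most classes keep a large value given $Z_t$.** Let
$$B=\{i:\mathbb EF(X_i\mid Z_t)<t/2\}.$$
Successive samples from $\nu_i$ have non-increasing expected marginals. So $\mathbb EF(x_i\mid Z_t\cup X_i)<1/2$ for $i\in B$. Also,
$$|P\cap B|\le F(O_{P\cap B})\le F(Z_t)+F\Big(\bigcup_{i\in P}X_i\Big)+\sum_{i\in P\cap B}F(o_i\mid Z_t\cup X_i).$$
Each of the first two terms on the right has expectation at most $t\beta$. The pair $(P,O)$ is independent of $(Z_t,X_i)$, so the last sum has expectation at most $\frac12\sum_{i\in B}p_i=\frac12\mathbb E|P\cap B|$. Therefore $\mathbb E|P\cap B|\le4t\beta\le q/8$.

**Step 2: pruning.** If $\mathbb E[F(W)\mid P]>8\beta$, put $P^\circ=\emptyset$. Otherwise put
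$$P^\circ=\{i\in P\setminus B:\pi_i(P)\le1/8\}.$$
Markov's inequality, Step 1 and (4) give $\mathbb E|P\setminus P^\circ|\le q/8+q/8+8\beta\le q/2$.

Obtain $P^*$ from $P^\circ$ by deleting every class $i$ with $\Pr[i\in P^\circ]<p_i/4$. Note that $P^*$ is a function of $P$. With $p_i^*=\Pr[i\in P^*]$, we have
$$\sum_ip_i^*\ge q/4,\qquad p_i\le4p_i^*\ \text{ whenever }p_i^*>0. \tag{5}$$
Let $\gamma$ be the probability that two independent copies of $P^*$ intersect.

**Step 3: intersections are rare.** For any sets $U,U',X,Z$, monotonicity and submodularity give
$$F(Z\cup U\cup X)+F(Z\cup U'\cup X)\ge F(Z\cup X)+F(Z\cup U\cup U').$$
Using $F(X\mid Z\cup U)\le F(X\mid U)$, and likewise for $U'$, we obtain
$$F(U\mid Z)-F(U\mid Z\cup U')\ge F(X\mid Z)-F(X\mid U)-F(X\mid U'). \tag{6}$$

The quantities $I_a=F(W\mid Z_{a-1})-F(W\mid Z_a)$ are non-negative and sum to at most $F(W)$. Condition on values of $P$ and $P_a$ for which some $i$ lies in $P^*\cap P_a^*$. Apply (6) with $(U,U',X,Z)=(W,W_a,X_i,Z_{a-1})$.

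The conditioning does not affect the law of $(X_i,Z_{a-1})$. Since $i\notin B$, the first term on the right of (6) has expectation at least $t/2$. Each of the other two has expectation at most $t/8$, by the bound on prices. Thus $\mathbb EI_a\ge\gamma t/4$, and summing over $a$ gives
$$\gamma\le4\beta/t^2. \tag{7}$$

**Step 4: intersections are small.** Let $(P',O')$ be a further independent copy of $(P,O)$, and put $Q=P^*\cap(P')^*$. Then
$$|Q|\le F(O'_Q)\le\mathbf 1[Q\ne\emptyset]\,F(W)+\sum_{i\in P^*\cap P'}F(o'_i\mid W).$$
Taking expectations and using Step 2,
$$\sum_i(p_i^*)^2\le8\beta\gamma+\frac18\sum_ip_i^*p_i\le8\beta\gamma+\frac12\sum_i(p_i^*)^2 .$$
Now Cauchy–Schwarz, (5) and (7) give
$$\frac{q^2}{16M}\le\sum_i(p_i^*)^2\le16\beta\gamma\le\frac{64\beta^2}{t^2}\le\frac{64^3\beta^4}{q^2}.$$
Hence $q/\beta\le2^{11/2}M^{1/4}<46M^{1/4}$. $\square$

### Proof of Theorem 4

The bound $O(\sqrt k)$ follows from Theorem 1. For the other bound, use the $M$ slots as classes. The elements of class $(i,\ell)$ are the subsets of $V_i$ of size at most $2\ell$. Let $F$ evaluate $f$ on the union of a collection of such subsets. Then $F$ is monotone and submodular.

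Take a request $b$ whose optimum $O$ has positive value. For $b_i>0$, view $O_i$ as an element of class $(i,\ell_i)$, where $\ell_i\le b_i<2\ell_i$. The numbers
$$v_i=f(O_i\mid O_1\cup\dots\cup O_{i-1})$$
sum to $f(O)$. So for some $q$, the $q$-th largest is at least $f(O)/(qH_m)$, where $H_m$ is the $m$-th harmonic number. Round this value down to a power of two $u$. Let $P_b$ consist of the classes of the $q$ largest $v_i$. By submodularity,
$$F(O_Q)\ge u|Q|\quad\text{for all }Q\subseteq P_b,\qquad\text{and}\qquad uq\ge f(O)/(2H_m).$$

Call $(u,q)$ the *type* of $b$. Let $\mu$ be the best singleton value among the labels with $b_i>0$. Then $\mu\le f(O)\le k\mu$, and $\mu$ takes at most $m$ values. So there are polynomially many types.

Fix a type, and put $\rho_0=46M^{1/4}$. Choose $b$ uniformly from the requests of this type that are not yet served. Apply Lemma 8 to $\min\{q,F/u\}$. This function is at most $q$, so some fixed $R$ satisfies $F(R_{P_b})\ge uq/(2\rho_0)$ for at least a $1/(2\rho_0)$ fraction of these requests. Declare them served, and add the at most $4mk$ items underlying $R$ to the summary $C$.

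The items underlying $R_{P_b}$ split into two $b$-feasible sets. Each served request therefore has
$$\mathrm{OPT}_b(C)\ge\frac{uq}{4\rho_0}\ge\frac{\mathrm{OPT}_b(V)}{8\rho_0H_m}.$$
There are at most $(k+1)^m$ requests. After $O(\rho_0m\log2k)$ repetitions per type, all are served. $\blacksquare$

### Proof of Theorem 5

Put $t=\lceil4\log_2s\rceil$, and fix an integer $\rho$ with $1\le\rho\le s$. A *$(g,\sigma,D)$-gadget*, where $D$ is a positive multiple of $\sigma$, consists of:

- $g$ labels, and for each $j\in[s]$ a set $B_j$ of $\sigma$ of them;
- for each $j$, a set $O^j$ of items $(i,j)$, one with each label $i\in B_j$;
- pairwise disjoint sets $H_1,\dots,H_s$ of auxiliary elements;
- a monotone submodular function $r\le D$ on the items and auxiliary elements, with $r(\emptyset)=0$.

We require that every set $S$ of items with labels in $B_j$ satisfies
$$r(S\mid H_j)=\sum_{i\in B_j}c_{ij}(S),\qquad\text{where } c_{ij}(S)=\min\{1,\ |S_i|/\rho+\mathbf 1[(i,j)\in S]\}. \tag{8}$$
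Given $H_j$, the set $O^j$ is thus worth $\sigma$, while every other item with a label in $B_j$ is worth at most $1/\rho$.

**Lemma 9.** *A $(g,\sigma,D)$-gadget yields a monotone instance with $1296\,g\rho^3t(D/\sigma)^2$ labels and $s$ exclusion requests. Their budget and their optimum both equal $q=18\rho Dt$. Every set of at most $s$ items has average value at most $3q/\rho$ on these requests.*

*Proof.* Put $y=q/\sigma$ and $z=4\rho y/t$. Take $yz$ disjoint copies of the gadget, arranged in $y$ blocks of size $z$. This gives the stated number of labels. The ground set consists of the items of all copies, without the auxiliary elements.

For each $j\in[s]$, let $A_j$ contain one uniformly random copy from each block. For $J\subseteq[s]$, define the excess
$$\mathrm{ex}(J)=y|J|-\Big|\bigcup_{j\in J}A_j\Big| .$$
Suppose $|J|\le4\rho$, and reveal the $y|J|$ choices one at a time. Each repeats an earlier choice with conditional probability at most $4\rho/z$. So $\mathrm{ex}(J)$ is dominated by a binomial variable of mean $t|J|$. Since $\sum_{x\ge1}s^x2^{-6tx}<1$, (F4) lets us fix the sets $A_j$ so that
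$$\mathrm{ex}(J)\le6t|J|\qquad\text{whenever }|J|\le4\rho. \tag{9}$$

For a copy $a$, let $S^a$ be the part of $S$ in that copy, and let $J_a=\{j\in J:a\in A_j\}$. Write $H_{J_a}=\bigcup_{j\in J_a}H_j$. Define
$$\Phi(S,J)=18Dt|J|+\sum_a\Big(r(S^a\cup H_{J_a})-\sum_{j\in J_a}r(H_j)\Big),$$
$$f(S)=\min\Big\{q,\ \min_{|J|\le2\rho}\Phi(S,J)\Big\}.$$
The function $\Phi$ is jointly submodular in $(S,J)$ and monotone in $S$. A copy with $|J_a|\ge2$ contributes at least $-(|J_a|-1)D$. By (9), for $|J|\le4\rho$,
$$\Phi(S,J)\ge12Dt|J|+\sum_{a:\,|J_a|\le1}r(S^a\mid H_{J_a}). \tag{10}$$
In particular, $f$ is non-negative and monotone, with $f(\emptyset)=0$.

*Submodularity.* Take sets $S,S'$. If either has value $q$, the submodular inequality follows from monotonicity. Otherwise let $J,J'$ be their minimizers. Then
$$f(S)+f(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').$$
The second term is at least $f(S\cap S')$. The first is at least $f(S\cup S')$. This holds by definition if $|J\cup J'|\le2\rho$, and otherwise (10) bounds the term below by $24\rho Dt>q$.

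*The requests.* Request $j$ allows the labels $B_j$ in the copies of $A_j$, with budget $q$. Let $\widehat O^j$ be the union of the sets $O^j$ in those copies. It has $q$ items, and $\Phi(\widehat O^j,\emptyset)\ge\sigma y=q$, because $r(O^j)\ge r(O^j\mid H_j)=\sigma$.

If $1\le|J|\le2\rho$, all but at most $\mathrm{ex}(J\cup\{j\})\le12t|J|$ copies $a\in A_j$ have $J_a\subseteq\{j\}$. So (10) gives
$$\Phi(\widehat O^j,J)\ge12Dt|J|+\sigma(y-12t|J|)\ge q .$$
Thus $f(\widehat O^j)=q$. On the other hand, (8) shows that every set $S$ feasible for request $j$ satisfies
$$f(S)\le\Phi(S,\{j\})\le18Dt+q/\rho+|S\cap\widehat O^j|=2q/\rho+|S\cap\widehat O^j| .$$
The $s$ sets $\widehat O^j$ are disjoint. A summary of at most $s$ items therefore meets them in at most one item on average. Since $q/\rho\ge1$, the lemma follows. $\square$

It remains to construct two gadgets.

**A $(1,1,\rho+1)$-gadget.** Use a single label, numbered $1$, and let each $H_j$ be a singleton. For a set $S$ of items, define
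$$r(S\cup H_J)=\begin{cases}\min\{|S|,\rho\}&\text{if }J=\emptyset,\\ \rho+c_{1j}(S)&\text{if }J=\{j\},\\ \rho+1&\text{if }|J|\ge2.\end{cases}$$
This function is monotone and satisfies (8). The marginal of an item is non-increasing in both $S$ and $J$. For two auxiliary elements, the only non-trivial submodular inequality is
$$\rho+c_{1j}(S)+c_{1j'}(S)\ge\min\{|S|,\rho\}+1 .$$
It is clear if $|S|<\rho$. Otherwise $c_{1j}(S)=c_{1j'}(S)=1$, and it holds again.

Lemma 9 gives $O(\rho^5t)$ labels and budget $O(\rho^2t)$.

**A $(2\rho,\rho,D)$-gadget with $D=(2t+3)t\rho$.** Here many labels share one gadget, which removes the factor $\rho$ from $D/\sigma$.

Arrange the $2\rho$ labels in pairs, and let each $B_j$ contain one random label from each pair. The probability that some $t$ labels lie together in $t$ of the sets $B_j$ is at most $(2\rho)^ts^t2^{-t^2}<1$. Fix a choice for which this does not happen.

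Let $H_j$ have $2t+3$ elements, each with its own auxiliary label. For a set $S$ of items and auxiliary elements, let $\lambda(S)$ count the labels it touches, including auxiliary ones. Call $j$ *alive* for $S$ if every touched label belongs to $B_j$ or to an element of $H_j$. If $\lambda(S)\ge t$, at most $t$ indices are alive.

Put $y_j(S)=\rho-\sum_{i\in B_j}c_{ij}(S)$ if $j$ is alive, and $y_j(S)=0$ otherwise. The function
$$\rho-y_j(S)=\min\Big\{\rho,\ \sum_{i\in B_j}c_{ij}(S)+\rho\,\mathbf 1[j\text{ is not alive}]\Big\}$$
is monotone and submodular. The same is therefore true of
$$u(S)=t\rho\,\lambda(S)+t\sum_i\min\{|S_i|,\rho\}\qquad\text{and}\qquad v(S)=D-\sum_jy_j(S).$$
Define $r(S)=u(S)$ if $\lambda(S)<t$, and $r(S)=\min\{u(S),v(S)\}$ otherwise. We use two properties.

1. *We have $r(S)=u(S)$ whenever $\lambda(S)\le t+1$.* Indeed, if $\lambda(S)\in\{t,t+1\}$, then $u(S)\le2t\rho(t+1)=D-t\rho\le v(S)$.

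2. *The difference $u-v$ is non-decreasing on sets with $\lambda(S)\ge t$.* Add an element with label $i$. If this label is new, $u$ gains at least $t\rho$, while $v$ gains at most $\sum_jy_j(S)\le t\rho$. If $0<|S_i|<\rho$, then $u$ gains $t$, while each of the at most $t$ alive terms $y_j$ drops by at most one. If $|S_i|\ge\rho$, neither function changes.

It suffices to check monotonicity and submodularity on the four sets $S$, $S+e$, $S+e'$, $S+e+e'$. If $\lambda(S)<t$, the first property gives $r=u$ on all four. Otherwise the second property and (F3) apply to the supersets of $S$. Also, $r\le D$ and $r(\emptyset)=0$.

Finally, $u(H_j)\ge D$. So $r=v$ on supersets of $H_j$, where only $j$ can be alive. This proves (8). Lemma 9 now gives $O(\rho^4t^5)$ labels and budget $O(\rho^2t^3)$.

For either gadget, take the largest $\rho$ for which there are at most $m$ labels and the budget is at most $k$. Then $\rho\le k\le s$ and $\rho=\Omega(\rho^*)$ for the corresponding value of $\rho^*$. If no positive $\rho$ qualifies, then $\rho^*=O(1)$ and the claim is trivial. $\blacksquare$

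## D Analysis of the DPP objective

### Proof of Theorem 7

Let $n\ge2$ be the least power of two with $n\ge128a\ln(2n)$. Then $\ln(2n)=O(\log a)$. Put $p=\lfloor\ln m/\ln(2n)\rfloor$. If $p=0$, the claim is trivial for small enough $c$. Otherwise $p\ge\ln m/(2\ln(2n))$.

**Requests.** Split $[n]$ into pairs. Consider tuples $B=(B_1,\dots,B_p)$ in which each $B_l$ contains one member of each pair. For fixed $B$ and uniformly random $B'$, Hoeffding's inequality gives
$$\Pr\Big[\sum_l|B_l\cap B'_l|>5np/16\Big]\le e^{-np/64}.$$
Greedy selection therefore yields a family $\mathcal B$ of at least $e^{np/64}\ge m^a$ tuples such that
$$\sum_l|B_l\cap B'_l|\le5np/16\qquad\text{for all distinct }B,B'\in\mathcal B. \tag{11}$$

Take the complete bipartite graph with both sides numbered by $[n]$. Labels are $p$-tuples of vertices, so there are $(2n)^p\le m$ of them. Under $B$, a vertex is *on* in position $l$ if its number belongs to $B_l$. Request $B$ allows the $n^p$ labels whose entries are all on. Its budget is $k=n^{2p}\le m^2$.

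**Items.** Feature coordinates are $p$-tuples of edges. A coordinate is *incident* to a label if incidence holds in every position. Each label has $n^p$ incident coordinates.

Let $\Omega_B$ consist of the coordinates incident to some label allowed by $B$. Its size is $\Delta=(3n^2/4)^p$. For $\omega\in\Omega_B$, let $z_B(\omega)$ count the positions in which both endpoints are on. Exactly $2^{z_B(\omega)}$ allowed labels are incident to $\omega$.

For each $B\in\mathcal B$ and each label $x$ allowed by $B$, create $n^p$ items with label $x$. Their feature vectors are the rows of an orthonormal Hadamard matrix on the coordinates incident to $x$, with column $\omega$ multiplied by $2^{-z_B(\omega)/2}$. Each vector has squared norm $(3/4)^p=\Delta/k$. Let $O^B$ be the set of $k$ items created for $B$.

Let $L$ be the identity plus the Gram matrix of all the vectors. Then
$$f(S)=\ln\det L_S=\ln\det\Big(I+\sum_{v\in S}vv^{\mathsf T}\Big).$$
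By construction, $\sum_{v\in O^B}vv^{\mathsf T}$ is the coordinate projection onto $\Omega_B$. Hence $f(O^B)=\Delta\ln2$.

**Items created for other requests have little value.** Put $\varepsilon=e^{-p/128}$. Call $\omega\in\Omega_B$ *crowded* if $z_B(\omega)\ge19p/48$. For uniform $\omega\in\Omega_B$, the variable $z_B(\omega)$ is binomial with mean $16p/48$. By Hoeffding's inequality, at most $\varepsilon\Delta$ coordinates are crowded.

Let $v\in O^{B'}$, with $B'\ne B$, have a label allowed by $B$. Its normalized squared entries form a product distribution supported in $\Omega_B$. In position $l$, both endpoints are on under $B$ with probability
$$\frac{n/2-|B_l\cap B'_l|/2}{3n/4}.$$
By (11), the mean of $z_B$ under this distribution is at least $22p/48$. So at most an $\varepsilon$ fraction of $\|v\|^2$ lies on uncrowded coordinates.

Let $S$ consist of at most $k$ such items, and put $d_\omega=\sum_{v\in S}v_\omega^2$. The $d_\omega$ sum to at most $\Delta$, and the uncrowded ones sum to at most $\varepsilon\Delta$. Hadamard's inequality, the bound $\ln(1+d)\le\min\{d,\sqrt d\}$, and Cauchy–Schwarz give
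$$f(S)\le\sum_\omega\ln(1+d_\omega)\le\varepsilon\Delta+\sqrt{\varepsilon\Delta\cdot\Delta}\le2\sqrt\varepsilon\,\Delta .$$

The sets $O^B$ are disjoint. A summary of at most $m^a\le|\mathcal B|$ items therefore contains at most one item of some $O^B$, and that item adds at most $1$ to any value. Since $\Delta\ge3^p$, the value of the summary on request $B$ is at most $2\sqrt\varepsilon\Delta+1\le3\sqrt\varepsilon\Delta$. The loss is at least
$$\frac{\ln2}3\,e^{p/256}\ \ge\ c\,m^{c/\log a}$$
for a suitable constant $c>0$. $\blacksquare$
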